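# Tight Analysis for Local Training in General Norms

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much communication local training can save when the losses are $L$-smooth and $\mu$-strongly convex with respect to an arbitrary norm. With $\kappa=L/\mu$ and $K$ local gradient steps per round, the optimal number of rounds to reach relative error $\varepsilon\le1/\kappa$, in the worst case over norms, is

$$\Theta\Big(\frac{\kappa}{\sqrt{\min(K,\kappa)}}\log\frac1\varepsilon\Big).$$

In the Euclidean norm, the $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ communication complexity of ProxSkip only ties with momentum. Our result separates the two mechanisms. Local training attains this rate in every norm, while no method without local steps improves on steepest descent in the worst case. The saving has an unavoidable cost: the product of the communication and gradient complexities is $\Omega(\kappa^2\log^2(1/\varepsilon))$. The upper bound replaces the quadratic Lyapunov function of ProxSkip by one built from the clients' own losses. The lower bound holds for randomized methods with unrestricted messages, parallel queries and higher-order derivatives.

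## 1. Introduction

Federated optimization asks $n$ clients to solve

$$\min_{x\in\mathbb R^d} f(x):=\frac1n\sum_{i=1}^n f_i(x),$$

where only client $i$ can access $f_i$. We study losses that are $L$-smooth and $\mu$-strongly convex, with no assumption of similarity between them. The two costs are communication rounds and gradient evaluations.

Gradient descent needs $\mathcal O(\kappa\log(1/\varepsilon))$ rounds, and Nesterov's momentum lowers this to $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ (Nesterov, 2004). Local training is a second way to save communication. ProxSkip (Mishchenko et al., 2022) reaches the accelerated round complexity with local gradient steps and control variates. Hu & Huang (2023) sharpened its analysis with a Lyapunov function that couples the iterate to the control variate. They showed that the same round complexity persists when the local steps become a gradient flow.

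These results leave open whether local training achieves anything that momentum cannot. In the Euclidean setting it does not: accelerated gradient descent, with one gradient per round, matches the lower bound of Arjevani & Shamir (2015). Provable advantages have come from changing the problem, for example to similar clients (Shamir et al., 2014) or nonsmooth losses (Scaman et al., 2018; Lan et al., 2020).

We keep smoothness, strong convexity and arbitrary heterogeneity, and drop only the requirement that the norm be Euclidean. Steepest descent still has rate $1-1/\kappa$. The analyses of momentum and of ProxSkip no longer apply as they stand. We show that in this setting the two mechanisms have different power. Our contributions are the following.

- In Section 3 we give a method, MirrorSkip, that needs $\mathcal O\big(\kappa\log(\kappa/\varepsilon)/\sqrt{\min(K,\kappa)}\big)$ rounds with $K$ local steps per round. It works in every norm and for any number of clients.
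- In Section 3.2 we prove a matching lower bound for every $K$. Thus $K\le\kappa$ local steps reduce communication by exactly a factor $\Theta(\sqrt K)$.
- The case $K=1$ settles a question about a single machine. In general norms, smooth strongly convex minimization has oracle complexity $\Theta(\kappa\log(1/\varepsilon))$, so Nesterov acceleration is impossible.
- The optimal communication and gradient complexities cannot be attained together. We determine the whole trade-off between them.
- In Section 4 we show that with exact local training the method does not need to know the norm. In Section 6 we extend the upper bound to composite objectives.

| Norm | Local steps $K$ | Optimal rounds | Gradients per client |
|---|---|---|---|
| Euclidean (known) | any | $\sqrt\kappa$ | $\sqrt\kappa$ suffice |
| General (this paper) | $1$ | $\kappa$ | $\kappa$ |
| General (this paper) | $\sqrt\kappa$ | $\kappa^{3/4}$ | $\kappa^{5/4}$ |
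| General (this paper) | $\kappa$ | $\sqrt\kappa$ | $\kappa^{3/2}$ |

Table 1: Complexities up to constants and a factor $\log(1/\varepsilon)$.

The closest earlier lower bounds concern other function classes. Guzmán & Nemirovski (2015) rule out acceleration for smooth convex functions on the $\ell_\infty$ ball, but their instances are not strongly convex. Dragomir et al. (2022) rule it out for Bregman methods under relative smoothness. We know of no earlier lower bound above $\sqrt\kappa\log(1/\varepsilon)$ when smoothness and strong convexity hold in the same norm.

For upper bounds, acceleration in any norm is known when a suitable strongly convex function can be minimized exactly under linear perturbations (Tseng, 2008; Cohen et al., 2021; Diakonikolas & Guzmán, 2024). With two clients and exact local solves, this already gives order $\sqrt\kappa$ rounds. Our upper bound adds independence of $n$ and the optimal dependence on $K$. Its local problems have the form used by DANE (Shamir et al., 2014). Its two-loop structure follows accelerated proximal point methods (Monteiro & Svaiter, 2013; Contreras et al., 2025).

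The lower bound is a worst case over norms. It uses a norm constructed for the purpose and makes no claim about a particular $\ell_p$ norm. We have not optimized constants.

## 2. Preliminary

Let $\|\cdot\|$ be a norm on $\mathbb R^d$, with dual norm $\|\cdot\|_*$, and let $|\cdot|$ be the Euclidean norm. We write $D_F(x,y)=F(x)-F(y)-\langle\nabla F(y),x-y\rangle$ and denote the convex conjugate by $F^*$. The minimizer of $f$ is $x_\star$, and $f_\star=f(x_\star)$. A bar denotes an average over clients.

**Assumption 2.1.** Each $f_i$ is differentiable, and for all $x,y$,

$$\frac\mu2\|x-y\|^2\le D_{f_i}(x,y)\le\frac L2\|x-y\|^2.$$

*Remark 2.2.* For $C^2$ losses with positive definite Hessians, Assumption 2.1 holds in some norm with $L/\mu\le\kappa$ if and only if

$$\nabla^2f_i(x)\preceq\kappa\,\nabla^2f_j(y)\qquad\text{for all }i,j,x,y.$$

For the "if" direction, take $\|v\|^2=\sup_{i,x}\langle\nabla^2f_i(x)v,v\rangle$. The assumption is therefore an affine-invariant version of the usual one. For a single function it is the Hessian stability condition of Karimireddy et al. (2018).

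We use the intermittent communication model (see Woodworth et al., 2021), with a flexible schedule.

**Definition 2.3.** An *$(R,K)$-method* knows the norm, $L$, $\mu$ and a starting point $x_0$, and runs for $R$ rounds. In a round, each client takes a sequence of adaptive steps. In a step, it chooses up to $Q$ points and learns the value and all existing derivatives of its own loss at those points. At the end of the round, the clients share everything they know. Each client takes at most $RK$ steps in total. The method may be randomized, and its output is denoted by $x_{\rm out}$.

Our algorithm is deterministic and uses only gradients. It has $Q=1$, takes at most $K$ steps in every round, and communicates only by averaging vectors in $\mathbb R^d$.

We next recall the Euclidean analysis. In ProxSkip, client $i$ takes gradient steps on the shifted loss $f_i-\langle h_i,\cdot\rangle$, where the control variates $h_i$ sum to zero. In stacked variables, Hu & Huang (2023) use the Lyapunov function

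$$|x-x_\star|^2+\tau^2|h-h_\star|^2-2\Delta\tau\langle x-x_\star,h-h_\star\rangle. \tag{1}$$

Here $h_{i,\star}=\nabla f_i(x_\star)$, $\tau$ is the ratio of the step size to the communication probability, and $0\le\Delta<1$. Their argument identifies gradients with points and expands squares. Neither operation is available in a general norm.

## 3. New Analysis

We let each loss supply its own geometry. For control variates with $\sum_ih_i=0$, define

$$\zeta_i=\arg\min_z\{f_i(z)-\langle h_i,z\rangle\},\qquad \Lambda(h)=-\frac1n\sum_{i=1}^nf_i^*(h_i).$$

Evaluating the shifted losses at $x_\star$ shows that $\Lambda(h)\le f_\star$. Client $i$ keeps an approximation $z_i$ of $\zeta_i$. Our Lyapunov function is

$$\Psi_t=f(x_t)-\Lambda(h_t)+\frac{\mu}{2n}\sum_{i=1}^n\|z_{i,t}-\zeta_{i,t}\|^2. \tag{2}$$

The duality gap $f(x)-\Lambda(h)$ is the average over clients of

$$D_{f_i}(x,x_\star)+D_{f_i^*}(h_i,h_{i,\star})-\langle h_i-h_{i,\star},x-x_\star\rangle.$$

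This has the shape of (1), with Bregman divergences in place of squared distances.

The method uses one subroutine for both its global and its local work. It is a conditional gradient scheme with averaged gradients, in the spirit of Nesterov (2018). Each step needs one gradient and one steepest descent direction.

**Algorithm 1** Descend$(F,y,m)$

1. Set $\hat x_0=y$ and $g_0=0$.
2. For $j=1,\dots,m$, with $\gamma_j=2/(j+1)$:
   - $w_j=(1-\gamma_j)\hat x_{j-1}+\gamma_jy$
   - $g_j=(1-\gamma_j)g_{j-1}+\gamma_j\nabla F(w_j)$
   - $s_j\in\arg\min_s\{\langle g_j,s\rangle+L\gamma_j\|s-y\|^2\}$
   - $\hat x_j=(1-\gamma_j)\hat x_{j-1}+\gamma_js_j$
3. Return $\hat x_m$.

Unrolling the recursion gives $g_m=\sum_j\lambda_j\nabla F(w_j)$, where $\lambda_j=\frac{2j}{m(m+1)}$.

**Algorithm 2** MirrorSkip

1. Input: $x_0$ and an integer $1\le m\le8\kappa$. Set $\theta=\sqrt{m/(32\kappa)}$ and $M=\lceil32\kappa\rceil$.
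2. Set $z_{i,0}=x_0$ and $h_{i,0}=\nabla f_i(x_0)-\nabla f(x_0)$.
3. For $t=0,1,\dots$:
   - $y_t=(1-\theta)x_t+\theta\bar z_t$
   - $x_{t+1}=\text{Descend}(f,y_t,m)$, with query points $w_1,\dots,w_m$ ◇ $m$ communications
   - $g_{i,t}=\sum_j\lambda_j\nabla f_i(w_j)$
   - $h_{i,t+1}=(1-\theta)h_{i,t}+\theta(g_{i,t}-\bar g_t)$ ◇ control variates
   - $z_{i,t+1}=\text{Descend}(f_i-\langle h_{i,t+1},\cdot\rangle,\,z_{i,t},\,M)$ ◇ local training

**Theorem 3.1.** *Under Assumption 2.1, the iterates of MirrorSkip satisfy $\Psi_{t+1}\le(1-\theta)\Psi_t$. Consequently,*

$$f(x_t)-f_\star\le2\kappa(1-\theta)^t\,(f(x_0)-f_\star).$$

### 3.1. Parameter Selection

A larger $m$ spends more communication per iteration but needs fewer local training phases. For a budget of $K$ steps per round, we balance the two costs by taking $m=\lceil\kappa/K\rceil$.

**Corollary 3.2.** *Let $K\ge1$ and $0<\varepsilon\le1/2$. With $m=\lceil\kappa/K\rceil$ and at most $K$ gradients per client in each round, MirrorSkip reaches $f(x_t)-f_\star\le\varepsilon(f(x_0)-f_\star)$ in*

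$$\mathcal O\Big(\frac{\kappa}{\sqrt{\min(K,\kappa)}}\log\frac\kappa\varepsilon\Big)$$

*rounds. The constant does not depend on the norm, $d$ or $n$.*

### 3.2. Optimality

No method makes better use of its local steps.

**Theorem 3.3.** *There is a universal constant $C$ with the following property. Let $\kappa=L/\mu\ge5000$, let $R,K,Q$ be positive integers, and set*

$$\varepsilon_R=\frac18\exp\Big(-C\,\frac{R\sqrt{\min(K,\kappa)}}{\kappa}\Big).$$

*There exist a dimension $d\le\operatorname{poly}(\kappa,R,K,Q,1/\varepsilon_R)$, a norm on $\mathbb R^d$, and a distribution over pairs $(f_1,f_2)$ satisfying Assumption 2.1, such that every $(R,K)$-method with $x_0=0$ has*

$$f(x_{\rm out})-f_\star\ge\varepsilon_R\,(f(0)-f_\star)>0$$

*with probability at least $9/10$.*

Let $R^\star(\kappa,K,\varepsilon)$ be the least $R$ such that, for every $n$, $d$ and norm, some $(R,K)$-method reaches relative error $\varepsilon$ with probability at least $1/2$ on every instance. Corollary 3.2 and Theorem 3.3 give our main result.

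**Theorem 3.4.** *For $\kappa\ge5000$, $K\ge1$ and $0<\varepsilon\le1/\kappa$,*

$$R^\star(\kappa,K,\varepsilon)=\Theta\Big(\frac{\kappa}{\sqrt{\min(K,\kappa)}}\log\frac1\varepsilon\Big).$$

The theorem has three consequences.

First, a single-machine method that queries $f$ at $T$ points can be simulated by a $(T,1)$-method. It therefore needs $T=\Omega(\kappa\log(1/\varepsilon))$ queries, and steepest descent is optimal in general norms.

Second, local steps cannot be replaced by a larger batch or by Hessians. The lower bound allows any $Q$ and all derivatives. The gain comes from making the local queries sequentially.

Third, suppose a method uses $R$ rounds and $T\ge R$ gradient steps per client. Taking $K=\lceil T/R\rceil$ gives

$$R=\Omega\big(\sqrt\kappa\log(1/\varepsilon)\big),\qquad RT=\Omega\big(\kappa^2\log^2(1/\varepsilon)\big).$$

By Corollary 3.2, these two conditions are also sufficient up to constants. In particular, the Euclidean guarantee of ProxSkip, with order $\sqrt\kappa$ rounds and order $\kappa$ gradients, cannot hold in every norm.

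## 4. The Limit of Exact Local Training

In the continuous limit of Hu & Huang (2023), a client follows the flow $\dot z=-(\nabla f_i(z)-h_i)$. If this flow runs to equilibrium, it returns $\zeta_i$, which does not depend on any norm. With these exact solutions, the method can be simplified to

$$\begin{aligned}
y_t&=(1-\theta)x_t+\theta\bar\zeta_t,\\
h_{i,t+1}&=(1-\theta)h_{i,t}+\theta\big(\nabla f_i(y_t)-\nabla f(y_t)\big),\\
x_{t+1}&=(1-\theta)x_t+\theta\bar\zeta_{t+1}.
\end{aligned}\tag{3}$$

Each iteration uses two averaging operations.

**Corollary 4.1.** *Suppose that, in some norm, $f$ is $L$-smooth and every $f_i$ is differentiable and $\mu$-strongly convex. Let $\sum_ih_{i,0}=0$ and $\theta=1/(1+\sqrt\kappa)$. Then iteration (3) satisfies*

$$f(x_{t+1})-\Lambda(h_{t+1})\le(1-\theta)\big(f(x_t)-\Lambda(h_t)\big).$$

The norm does not appear in (3). The iteration is affine invariant and needs only an upper bound on the condition number in the best norm for the problem.

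## 5. Main Idea of Proof

This section explains the construction and states the main lemmas. The full proofs are in Appendices A and B.

### 5.1. Intuition

An accelerated method needs a strongly convex function that can be minimized under linear perturbations and is not too large at the solution. In the Euclidean case, the squared distance serves. In a general norm, the losses themselves serve, but minimizing one of them takes order $\kappa$ gradient steps. Local training performs these steps without communication.

The lower bound shows that this work is necessary. Think of Nesterov's chain function as an electrical line whose nodes are discovered in order. Both clients own a *slow line*, with conductance $k\asymp\kappa$ on each edge and leakage of order $1/k$ at each node. We add *shortcuts* of conductance $k$, each spanning $K\le k$ nodes, and give them to the two clients alternately.

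A client crosses its own shortcut in one step. To cross the next span, it must either communicate or take $K$ steps along the slow line. A method therefore advances $\mathcal O(1)$ spans per round on average.

In the average of the two losses, the shortcuts join into one line. Its conductance is of order $k$ and its leakage is of order $K/k$ per span. The solution therefore decays over order $k/\sqrt K$ spans, which is the claimed number of rounds.

The Euclidean condition number of this instance is of order $k^2$. The main point is to find a norm in which it is only of order $k$, without revealing the line to the method. We hide the line as a path in a public tree and take the largest energy over all paths. Two paths in a tree separate only once, and this keeps their energies comparable.

The alternating assignment of edges comes from Arjevani & Shamir (2015). Hiding undiscovered directions in flat regions follows Woodworth & Srebro (2016). The norm is a variant of the tree norm of James (1974).

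### 5.2. Properties of the Two Steps

The upper bound rests on one inequality for the primal step and one for the dual step.

**Lemma 5.1** (Primal step). *Let $F$ be convex and $L$-smooth. In Descend$(F,y,m)$, define $\ell(s)=\sum_j\lambda_j\big(F(w_j)+\langle\nabla F(w_j),s-w_j\rangle\big)$. Then $\ell\le F$, and for every $s$,*

$$F(\hat x_m)\le\ell(s)+\frac{2L}{m+1}\|s-y\|^2.$$

**Lemma 5.2** (Dual step). *Let each $f_i$ be $\mu$-strongly convex. Let $\ell_i\le f_i$ be affine with gradient $g_i$, and let $\ell=\frac1n\sum_i\ell_i$. For $\theta\in[0,1]$, put $h_i^+=(1-\theta)h_i+\theta(g_i-\bar g)$, with corresponding minimizers $\zeta_i^+$. Then*

$$\Lambda(h^+)\ge(1-\theta)\Lambda(h)+\theta\,\ell(\bar\zeta^+)+\frac{(1-\theta)\mu}{2n}\sum_i\|\zeta_i^+-\zeta_i\|^2.$$

### 5.3. Property of the Tree Norm

Fix integers $k\ge8$, $1\le B\le k$ and $b\ge k$, and let $N$ be a positive multiple of $B$. On the positions $0,\dots,N$, consider two families of edges:

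- the *slow edges* $(j,j+1)$, for $0\le j<N$;
- the *shortcuts* $(sB,(s+1)B)$, for $0\le s<N/B$.

We keep both copies of an edge when $B=1$. Every position meets at most four edges. For $u\in\mathbb R^{N+1}$, let

$$\mathcal D(u)=\sum_{\text{edges }(a,a')}(u_a-u_{a'})^2,\qquad\text{so that}\qquad\mathcal D(u)\le8|u|^2.$$

Take a complete $b$-ary tree of depth $N$. Assign a unit vector in $\mathbb R^d$ to each vertex so that:

- vectors at different depths are orthogonal;
- vectors of distinct vertices at the same depth have inner product at most $1/b$ in absolute value.

To do so, give each depth its own block of $\mathcal O(b^2N\log b)$ coordinates and choose normalized random sign vectors. Hoeffding's inequality and a union bound show that a valid choice exists. We fix one.

A root-to-leaf path $\pi$ gives orthonormal vectors $e_0^\pi,\dots,e_N^\pi$. Write $u^\pi(v)=(\langle e_j^\pi,v\rangle)_{j=0}^N$, and define

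$$\|v\|^2=|v|^2+k\max_\pi\mathcal D\big(u^\pi(v)\big). \tag{4}$$

This is a maximum of inner product norms, so it is a norm.

**Lemma 5.3** (One path controls all paths). *Fix a path $\pi$ and a set $J\subseteq\{0,\dots,N-1\}$. For $v\in\mathbb R^d$, let $u=u^\pi(v)$ and $v^\perp=v-\sum_ju_je_j^\pi$, and define*

$$H_J(v)=|v^\perp|^2+\sum_{j\notin J}u_j^2+\sum_{j\in J}\Big(k(u_j-u_{j+1})^2+\frac{u_j^2}{k}\Big),$$

*where the first sum includes $j=N$. Then $|v|^2\le kH_J(v)$ and $\|v\|^2\le77k\,H_J(v)$.*

The set $J$ will record the positions at which the slow line is switched on at a given point.

## 6. Extensions

ProxSkip was designed for composite objectives, and the upper bound extends to them. Consider $\min_x f(x)+\psi(x)$, where $\psi$ is proper, closed and convex. We make three changes to MirrorSkip.

- In the global call to Descend, take the proximal step
$$s_j\in\arg\min_s\{\langle g_j,s\rangle+\psi(s)+L\gamma_j\|s-y\|^2\}.$$
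We assume that the last step also returns the subgradient $\xi_t\in\partial\psi(s_m)$ from its optimality condition.
- Update $h_{i,t+1}=(1-\theta)h_{i,t}+\theta(g_{i,t}-\bar g_t-\xi_t)$.
- Start from $x_0\in\operatorname{dom}\psi$ and any control variates with $\psi^*(-\bar h_0)<\infty$.

In (2), replace $f(x_t)$ by $(f+\psi)(x_t)$ and $\Lambda(h)$ by $\Lambda(h)-\psi^*(-\bar h)$.

**Theorem 6.1.** *Under Assumption 2.1, the modified method satisfies*

$$(f+\psi)(x_t)-\min(f+\psi)\le\Psi_t\le(1-\theta)^t\Psi_0.$$

For $n=1$ and $m=1$, this gives $\mathcal O(\sqrt\kappa\log(1/\varepsilon))$ proximal operator calls in every norm. This is the proximal complexity that ProxSkip attains in the Euclidean norm.

## 7. Conclusion

For smooth and strongly convex losses in a general norm, $K\le\kappa$ local steps reduce the optimal number of communication rounds by a factor $\Theta(\sqrt K)$. Momentum, parallel queries and higher derivatives cannot reproduce this saving. The optimal round complexity $\sqrt\kappa\log(1/\varepsilon)$ is attainable in every norm, and attaining it takes order $\kappa^{3/2}\log(1/\varepsilon)$ gradient steps in the worst case. The corresponding trade-off for specific norms, such as $\ell_p$ with $p>2$, remains open.

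## A. MirrorSkip

### A.1. Useful Lemmas

*Proof of Lemma 5.1.* Let $a_j(s)=F(w_j)+\langle\nabla F(w_j),s-w_j\rangle$, so that $a_j\le F$. Define $\ell^{(1)}=a_1$ and $\ell^{(j)}=(1-\gamma_j)\ell^{(j-1)}+\gamma_ja_j$. Then $\ell^{(j)}$ has gradient $g_j$, and $\ell^{(m)}=\ell\le F$. We prove by induction that

$$F(\hat x_j)\le\min_s\{\ell^{(j)}(s)+L\gamma_j\|s-y\|^2\}. \tag{5}$$

Since $\hat x_j-w_j=\gamma_j(s_j-y)$, smoothness gives

$$\begin{aligned}
F(\hat x_j)&\le a_j(\hat x_j)+\frac{L\gamma_j^2}2\|s_j-y\|^2\\
&\le(1-\gamma_j)F(\hat x_{j-1})+\gamma_ja_j(s_j)+\frac{L\gamma_j^2}2\|s_j-y\|^2.
\end{aligned}\tag{6}$$

The point $s_j$ attains the minimum in (5). For $j=1$ we have $\gamma_1=1$, so (6) implies (5). For $j\ge2$, evaluate the induction hypothesis at $s_j$ to get

$$F(\hat x_j)\le\ell^{(j)}(s_j)+L\Big((1-\gamma_j)\gamma_{j-1}+\frac{\gamma_j^2}2\Big)\|s_j-y\|^2.$$

The expression in parentheses equals $\gamma_j\big(\frac{j-1}j+\frac1{j+1}\big)\le\gamma_j$. This proves (5), and $j=m$ gives the lemma. □

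*Proof of Lemma 5.2.* Let $F_i=f_i-\langle h_i,\cdot\rangle$ and $F_i^+=f_i-\langle h_i^+,\cdot\rangle$. Since $f_i(z)-\langle g_i,z\rangle\ge\ell_i(0)$, we have

$$F_i^+(z)\ge(1-\theta)F_i(z)+\theta\big(\ell_i(0)+\langle\bar g,z\rangle\big).$$

Strong convexity gives $F_i(z)\ge F_i(\zeta_i)+\frac\mu2\|z-\zeta_i\|^2$. Substitute $z=\zeta_i^+$ and average over $i$, using $\Lambda(h)=\frac1n\sum_iF_i(\zeta_i)$. □

### A.2. New Analysis

*Proof of Theorem 3.1.* The update preserves $\sum_ih_i=0$. We drop the index $t$ and mark iteration $t+1$ by $+$. Define

$$E=\frac1n\sum_i\|z_i-\zeta_i\|^2,\qquad V=\frac1n\sum_i\|\zeta_i^+-\zeta_i\|^2,\qquad W=\frac1n\sum_i\|\zeta_i^+-z_i\|^2.$$

The triangle inequality gives $W\le2E+2V$.

**Step 1 (expand the control variate update).** Let $\ell_i$ be the $\lambda_j$-weighted average of the tangents of $f_i$ at the query points $w_j$ of the global call. Its gradient is $g_{i,t}$. The average $\ell$ of these functions is the affine function of Lemma 5.1 for that call. By Lemma 5.2 and $\theta\le1/2$,

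$$\Lambda(h^+)\ge(1-\theta)\Lambda(h)+\theta\ell(\bar\zeta^+)+\frac\mu4V. \tag{7}$$

**Step 2 (expand the global steps).** Apply Lemma 5.1 with $s=(1-\theta)x+\theta\bar\zeta^+$. Then $s-y=\theta(\bar\zeta^+-\bar z)$, so $\|s-y\|^2\le\theta^2W$. Since $\ell(x)\le f(x)$ and $2L\theta^2/(m+1)\le\mu/16$,

$$f(x^+)\le(1-\theta)f(x)+\theta\ell(\bar\zeta^+)+\frac\mu{16}W. \tag{8}$$

**Step 3 (expand the local steps).** Apply Lemma 5.1 to $F_i^+=f_i-\langle h_i^+,\cdot\rangle$ with $s=\zeta_i^+$. Together with strong convexity, it gives

$$\frac\mu2\|z_i^+-\zeta_i^+\|^2\le F_i^+(z_i^+)-F_i^+(\zeta_i^+)\le\frac{2L}{M+1}\|\zeta_i^+-z_i\|^2.$$

Since $M\ge32\kappa$, averaging yields

$$\frac\mu2E^+\le\frac\mu{16}W. \tag{9}$$

**Step 4 (combine).** Add (8) and (9) and subtract (7):

$$\begin{aligned}
\Psi^+&\le(1-\theta)\big(f(x)-\Lambda(h)\big)+\frac\mu8W-\frac\mu4V\\
&\le(1-\theta)\big(f(x)-\Lambda(h)\big)+\frac\mu4E\\
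&\le(1-\theta)\Psi.
\end{aligned}$$

**Step 5 (bound the initial value).** The function $F_{i,0}=f_i-\langle h_{i,0},\cdot\rangle$ has gradient $\nabla f(x_0)$ at $x_0$. Strong convexity of $F_{i,0}$ and smoothness of $f$ give

$$\frac\mu2\|x_0-\zeta_{i,0}\|^2\le F_{i,0}(x_0)-F_{i,0}(\zeta_{i,0})\le\frac{\|\nabla f(x_0)\|_*^2}{2\mu}\le\kappa(f(x_0)-f_\star).$$

The average of the second expression is $f(x_0)-\Lambda(h_0)$. Hence $\Psi_0\le2\kappa(f(x_0)-f_\star)$. Finally, $f(x_t)-f_\star\le\Psi_t$ because $\Lambda(h_t)\le f_\star$. □

### A.3. Parameter Selection

*Proof of Corollary 3.2.* We have $m\le2\kappa/\min(K,\kappa)\le2\kappa$ and $M\le32mK$. A local training phase therefore fits into $32m$ rounds of at most $K$ steps, and one iteration takes at most $33m$ rounds. Initialization takes one round. By Theorem 3.1, the total is at most

$$1+33m\Big\lceil\frac1\theta\ln\frac{2\kappa}\varepsilon\Big\rceil=\mathcal O\Big(\sqrt{m\kappa}\,\log\frac\kappa\varepsilon\Big).$$

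The bound on $m$ finishes the proof. □

### A.4. Exact Local Training

*Proof of Corollary 4.1.* Let $\ell_i$ be the tangent of $f_i$ at $y$, and let $\ell$ be their average. Since $x^+-y=\theta(\bar\zeta^+-\bar\zeta)$, smoothness and convexity give

$$f(x^+)\le(1-\theta)f(x)+\theta\ell(\bar\zeta^+)+\frac{L\theta^2}{2n}\sum_i\|\zeta_i^+-\zeta_i\|^2.$$

Subtract the inequality of Lemma 5.2 and use $L\theta^2\le(1-\theta)\mu$. □

### A.5. Composite Objectives

*Proof of Theorem 6.1.* Convexity gives $\psi(\hat x_j)\le(1-\gamma_j)\psi(\hat x_{j-1})+\gamma_j\psi(s_j)$ for $j\ge2$, and $\hat x_1=s_1$. Adding this to (6), the same induction yields

$$(f+\psi)(x^+)\le\min_s\{\ell(s)+\psi(s)+L\gamma_m\|s-y\|^2\}.$$

Let $\ell_\psi(s)=\psi(s_m)+\langle\xi,s-s_m\rangle$, so that $\ell_\psi\le\psi$. By the choice of $\xi$, replacing $\psi$ by $\ell_\psi$ does not change this minimum. Thus (8) holds with $f+\psi$ and $\ell+\ell_\psi$ in place of $f$ and $\ell$.

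For the dual step, $-\bar h^+=(1-\theta)(-\bar h)+\theta\xi$ and $\psi^*(\xi)=-\ell_\psi(0)$. By convexity,

$$-\psi^*(-\bar h^+)\ge-(1-\theta)\psi^*(-\bar h)+\theta\ell_\psi(0).$$

In the proof of Lemma 5.2, $\bar g$ is now replaced by $\bar g+\xi$. Adding the last display gives (7) for the new dual function, again with $\ell+\ell_\psi$ in place of $\ell$. Steps 3 and 4 of Appendix A.2 are unchanged. The Fenchel–Young inequality shows that the new dual function is at most $\min(f+\psi)$. □

## B. Lower Bound

### B.1. Useful Lemmas

*Proof of Lemma 5.3.* Write $H=H_J(v)$. The definition gives

$$H\ge|v^\perp|^2+\frac{|u|^2}k\ge\frac{|v|^2}k. \tag{10}$$

**Step 1 (bound the coordinates).** Cut $\{0,\dots,N\}$ after every position outside $J$. Each resulting segment $I=\{s,\dots,t\}$ has $s,\dots,t-1\in J$ and $t\notin J$. Put

$$D_I=k\sum_{j=s}^{t-1}(u_j-u_{j+1})^2,\qquad H_I=D_I+u_t^2+\frac1k\sum_{j=s}^{t-1}u_j^2.$$

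Then $\sum_IH_I\le H$. For $j\le j'$ in $I$ with $j'-j\le k$, Cauchy–Schwarz gives $(u_j-u_{j'})^2\le D_I$. Hence $u_j^2\le2D_I+2u_{j'}^2$.

If $t-j\le k$, take $j'=t$. Otherwise, average over $j'=j,\dots,j+k-1$. In both cases $u_j^2\le2H_I$, so

$$\max_{j\in I}u_j^2\le2H_I. \tag{11}$$

**Step 2 (bound the energy of $\pi$).** Consider either family of edges. Its edges cover non-overlapping intervals of length at most $k$. By Cauchy–Schwarz, the edges with both ends in one segment contribute at most $\sum_ID_I\le H$ to $\mathcal D(u)$.

Among the remaining edges of the family, each segment contains at most one left end and at most one right end. By (11), these edges contribute at most $4\sum_I\max_{j\in I}u_j^2\le8H$. Summing over the two families gives $\mathcal D(u)\le18H$.

**Step 3 (pass to another path).** Let $\pi'$ agree with $\pi$ up to depth $j_0$ and no further. Write $u^{\pi'}(v)=\tilde u+w$, where $\tilde u$ equals $u$ up to position $j_0$ and is zero afterwards.

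At most two edges $(a,a')$ have $a\le j_0<a'$. By (11), each contributes at most $2H$ to $\mathcal D(\tilde u)$. Therefore $\mathcal D(\tilde u)\le22H$.

We have $w_j=0$ for $j\le j_0$. For $j>j_0$, the two paths visit different vertices, and

$$w_j=\langle e_j^{\pi'},v^\perp\rangle+u_j\langle e_j^{\pi'},e_j^\pi\rangle.$$

Bessel's inequality, $b\ge k$ and (10) give $|w|^2\le2|v^\perp|^2+2|u|^2/b^2\le2H$. Hence $\mathcal D(w)\le16H$, and

$$\mathcal D\big(u^{\pi'}(v)\big)\le2\mathcal D(\tilde u)+2\mathcal D(w)\le76H.$$

Substituting this bound and (10) into (4) proves the lemma. □

The next lemma flattens a quadratic where it is small. The flat region grows with $|x|$, so we need no bound on the size of the queries. Let $\rho(x)=\sqrt{1+|x|^2}$.

**Lemma B.1.** *Let $0<\sigma\le1\le\omega$, and let $A$ be a linear map with $|Av|\le\omega|v|$ for all $v$. Define*

$$r(x)=|Ax|-\frac\sigma\omega\rho(x),\qquad\phi(x)=\frac12\max(r(x),0)^2.$$

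*Then $\phi$ has a locally Lipschitz gradient, and $\big|\phi(x)-\frac12|Ax|^2\big|\le\sigma\rho(x)^2$. The set $\{r=0\}$ has measure zero, and $\phi$ vanishes on the open set $\{r<0\}$. Where $r(x)>0$,*

$$\frac{r(x)}{|Ax|}\,|Av|^2-4\sigma|v|^2\le\langle\nabla^2\phi(x)v,v\rangle\le|Av|^2+4\sigma|v|^2.$$

*Proof.* Put $\eta=\sigma/\omega$. The function $r$ is smooth near $\{r\ge0\}$, because $Ax\ne0$ there. This gives the regularity of $\phi$. The set $\{r=0\}$ is the zero set of the nonzero polynomial $|Ax|^2-\eta^2(1+|x|^2)$. Also,

$$0\le\tfrac12|Ax|^2-\phi(x)\le\eta\rho|Ax|\le\sigma\rho^2.$$

Where $r>0$, let $q=\langle Ax,Av\rangle/|Ax|$. Differentiating twice gives

$$\langle\nabla^2\phi\,v,v\rangle=\big(q-\eta\langle\nabla\rho,v\rangle\big)^2+\frac r{|Ax|}\big(|Av|^2-q^2\big)-r\eta\langle\nabla^2\rho\,v,v\rangle.$$

We have $|\nabla\rho|\le1$, $0\preceq\nabla^2\rho\preceq I/\rho$, $|q|\le\omega|v|$ and $r\le\omega\rho$. The right side therefore differs from

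$$q^2+\frac r{|Ax|}\big(|Av|^2-q^2\big)$$

by at most $(3\omega\eta+\eta^2)|v|^2\le4\sigma|v|^2$. This last expression lies between $\frac r{|Ax|}|Av|^2$ and $|Av|^2$. □

**Lemma B.2.** *Let $S$ be a positive definite quadratic form on $\mathbb R^2$ with $S(1,1)<S(1,-1)$. Define $\alpha>0$ by $\tanh^2(\alpha/2)=S(1,1)/S(1,-1)$, and let*

$$I_s=\min\Big\{\sum_{j=0}^{s-1}S(U_j,U_{j+1}):U_0=1,\ U_s=0\Big\}.$$

*Then $I_{2s}/I_s\le1-\frac14e^{-2s\alpha}$ for every $s\ge1$.*

*Proof.* Write $S(U,V)=c_0U^2-2c_1UV+c_2V^2$. Then $c_1>0$ and $\cosh\alpha=(c_0+c_2)/(2c_1)$. The optimality conditions give $U_j=\sinh((s-j)\alpha)/\sinh(s\alpha)$, and

$$I_s=c_0-c_1U_1=\frac{c_0-c_2}2+c_1\sinh\alpha\,\coth(s\alpha).$$

Since $c_0c_2>c_1^2$, we have $|c_0-c_2|/2<c_1\sinh\alpha$. Therefore

$$1-\frac{I_{2s}}{I_s}\ge\frac{\coth(s\alpha)-\coth(2s\alpha)}{2\coth(s\alpha)}=\frac1{4\cosh^2(s\alpha)}\ge\frac14e^{-2s\alpha}.\qquad\square$$

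### B.2. Hard Instance

Given $\kappa\ge5000$ and $R,K,Q$, set

$$k=\lfloor\kappa/616\rfloor,\qquad B=\min(K,k),\qquad P=8R+1,\qquad N=2PB,$$

$$\nu=\frac14\exp\Big(-\frac{8P\sqrt B}k\Big),\qquad\sigma=\frac\nu{1000kN},\qquad\eta_0=\frac\sigma{6k},\qquad b=\Big\lceil\frac{20N(2RKQ+1)}{\eta_0^2}\Big\rceil.$$

Then $k\ge8$, $k\ge\kappa/700$ and $b\ge k$. Use the tree and the norm (4) with these parameters.

Draw a path $\pi$ uniformly at random. Write $e_j=e_j^\pi$ and $u_j=\langle e_j,x\rangle$. For an edge $(a,a')$, define

$$A_{a,a'}x=\Big(\sqrt k\,(u_a-u_{a'}),\ \frac{u_a}{\sqrt k},\ \frac{u_{a'}}{\sqrt k}\Big).$$

It satisfies $|A_{a,a'}x|^2\le4k(u_a^2+u_{a'}^2)$. Define the edge and node terms

$$\phi_{a,a'}(x)=\frac12\max\Big(|A_{a,a'}x|-\frac{\sigma\rho(x)}{2\sqrt k},\,0\Big)^2,\qquad\phi_j(x)=\frac12\max\big(|u_j|-\sigma\rho(x),\,0\big)^2.$$

Lemma B.1 applies to them with $\omega=2\sqrt k$ and $\omega=1$, respectively.

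We call the multiples of $B$ *junctions*, and the intervals between consecutive junctions *spans*. The spans belong alternately to clients 1 and 2. Let $\mathcal C_i$ be the set of shortcuts over the spans of client $i$. Define $J_i$ as follows.

- If $K\le k$, let $J_i=\{0,\dots,N-1\}$.
- If $K>k$, remove from this set the left endpoint of every span of the other client.

The losses are

$$f_i(x)=\frac12|x|^2-u_0+\sum_{j\in J_i}\big(\phi_{j,j+1}(x)-\phi_j(x)\big)+\sum_{(a,a')\in\mathcal C_i}\phi_{a,a'}(x). \tag{12}$$

Each contains at most $3N$ edge and node terms, and $f_i(0)=0$.

### B.3. Analysis

*Proof of Theorem 3.3.*

**Step 1 (check smoothness and strong convexity).** Fix $x$ outside the null sets of Lemma B.1, and fix a direction $v$. Every position meets at most four edges, so

$$\langle\nabla^2f_i(x)v,v\rangle\le\Big(1+\frac4k+12N\sigma\Big)|v|^2+k\,\mathcal D(u^\pi(v))\le2\|v\|^2.$$

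For the lower bound, let $J=\{j\in J_i:|\langle e_j,x\rangle|>\sigma\rho(x)\}$. The node terms outside $J$ vanish near $x$. For $j\in J$, we have $|A_{j,j+1}x|>\sigma\rho(x)/\sqrt k$, which is twice the threshold in $\phi_{j,j+1}$. The ratio $r/|Ax|$ of Lemma B.1 is then at least $1/2$ for this edge. Consequently,

$$\begin{aligned}
\langle\nabla^2f_i(x)v,v\rangle&\ge|v|^2-\sum_{j\in J}\langle e_j,v\rangle^2+\frac12\sum_{j\in J}|A_{j,j+1}v|^2-12N\sigma|v|^2\\
&\ge\frac12H_J(v)-\frac{|v|^2}{4k}\ \ge\ \frac14H_J(v)\ \ge\ \frac{\|v\|^2}{308k}.
\end{aligned}$$

The last two inequalities are Lemma 5.3.

The gradient of $f_i$ is locally Lipschitz, so these almost-everywhere bounds pass to its mollifications. Taking limits proves Assumption 2.1 with constants $2$ and $1/(308k)$. Their ratio is $616k\le\kappa$. Multiplying both losses by $L/2$ gives the required constants and does not change relative errors. We continue with (12).

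**Step 2 (limit the progress of a simulated run).** Fix the method's random seed. Run each round as a turn of client 1 followed by a turn of client 2. There are $2R$ turns and at most $2RK$ steps.

We simulate the method while revealing the path only up to a depth $j$, called the *frontier*. Initially $j=0$. When client $i$ takes a step, we answer using (12) with the following terms deleted:

- node terms with index larger than $j$;
- edge terms whose left end is larger than $j$.

To compute the answer, we advance the frontier to the largest right end of a retained edge, if that exceeds $j$. At the end of each turn, we round the frontier up to a junction. By induction, every query is determined by the part of the path already revealed, and the rest of the path is conditionally uniform.

Suppose $K\le k$, so that $B=K$. Inside a span of the other client, one step advances the frontier by one position. Crossing such a span takes $B$ steps, and the spans alternate. A turn with $t$ steps therefore advances the frontier by at most $2t/B+2$ spans, including the rounding. The total is at most $4R+4R=8R$ spans.

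Suppose $K>k$. A client then has no edge leaving the left endpoint of the other client's span. Each turn advances the frontier by at most one span.

In both cases, the final frontier is at most $8RB<PB$.

**Step 3 (compare with the real run).** Let $x$ be a query or the output in the simulated run, and let $j'$ exceed the frontier at that time. Condition on the path through depth $j'-1$. Then $e_{j'}$ is uniform among $b$ unit vectors whose Gram matrix has operator norm at most $2$. Thus $\mathbb E\langle e_{j'},x\rangle^2\le2|x|^2/b$, and

$$\Pr\big(|\langle e_{j'},x\rangle|\ge\eta_0\rho(x)\big)\le\frac2{b\eta_0^2}.$$

There are at most $2RKQ+1$ points and $N$ depths. By the choice of $b$, with probability at least $9/10$ we have $|\langle e_{j'},x\rangle|<\eta_0\rho(x)$ for all these pairs. We work on this event.

Every deleted node term then vanishes near the query, because $\eta_0<\sigma$. A deleted edge has both ends beyond the frontier, so

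$$|A_{a,a'}x|\le\sqrt{8k}\,\eta_0\rho(x)<\frac{\sigma\rho(x)}{2\sqrt k}.$$

Its term also vanishes near the query. All simulated answers are therefore correct, and the real run coincides with the simulated one. In particular,

$$|\langle e_{PB},x_{\rm out}\rangle|\le\eta_0\,\rho(x_{\rm out}). \tag{13}$$

**Step 4 (solve the quadratic model).** Remove the thresholds from the edge and node terms, and average the two losses. The result is $f^0(x)=\frac12\mathcal E(x)-u_0$ for a quadratic form $\mathcal E$, and

$$|f(x)-f^0(x)|\le3N\sigma\rho(x)^2,\qquad\frac{|x|^2}k\le\mathcal E(x)\le9k|x|^2. \tag{14}$$

The first bound is Lemma B.1. For the second, the form of client $i$ is at least $H_{J_i}(x)$ and at most $(1+4/k+8k)|x|^2$.

Let $c(s,t)=k(s-t)^2+(s^2+t^2)/k$. With $x^\perp=x-\sum_ju_je_j$, we have

$$\mathcal E(x)=|x^\perp|^2+u_N^2+\sum_{s=0}^{2P-1}\mathcal S(u_{sB},\dots,u_{(s+1)B}).$$

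For $K\le k$,

$$\mathcal S(u_0,\dots,u_B)=\sum_{j=0}^{B-1}c(u_j,u_{j+1})+\frac12c(u_0,u_B).$$

For $K>k$, the term with $j=0$ is replaced by $\frac12c(u_0,u_1)+\frac12u_0^2$.

Let $S(u_0,u_B)$ be the minimum of $\mathcal S$ over the interior coordinates. It is a quadratic form with $S\ge c/2$. Hence it is positive definite and $S(1,-1)\ge2k$. Testing with the constant vector gives $S(1,1)\le4B/k$ in both cases. In Lemma B.2 we therefore have

$$\tanh^2(\alpha/2)\le\frac{2B}{k^2}\le\frac14.$$

Since $\operatorname{artanh}t\le4t/3$ on $[0,1/2]$, this gives $\alpha\le4\sqrt B/k$. Thus

$$I_{2P}/I_P\le1-\nu. \tag{15}$$

For $s\in\{P,2P\}$, the number $I_s$ is the minimum of $\mathcal E(x)$ subject to $u_0=1$ and $u_{sB}=0$. Testing with $x=e_0$ shows that $I_s\le9k$.

**Step 5 (bound the error).** Put $\delta=4N\sigma$, so that $k\delta=\nu/250$.

Let $x^\circ$ minimize $f^0$ subject to $u_N=0$. Then $f^0(x^\circ)=-1/(2I_{2P})$ and $\mathcal E(x^\circ)=1/I_{2P}$. By (14),

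$$f_\star\le-\frac1{2I_{2P}}+\delta\Big(1+\frac k{I_{2P}}\Big)\le-\frac{1-20k\delta}{2I_{2P}}<0. \tag{16}$$

Let $x'$ be $x_{\rm out}$ with its component along $e_{PB}$ removed, and write $\rho=\rho(x_{\rm out})$. The two points have the same coordinate $u_0$. By (13) and (14),

$$|f^0(x_{\rm out})-f^0(x')|\le9k\eta_0\rho^2\le N\sigma\rho^2,\qquad\rho^2\le2+2|x'|^2\le2+2k\,\mathcal E(x').$$

Since $\mathcal E(x')\ge I_Pu_0^2$, it follows that

$$\begin{aligned}
f(x_{\rm out})&\ge f^0(x')-\delta\rho^2\ \ge\ \frac{1-4k\delta}2\,I_Pu_0^2-u_0-2\delta\\
&\ge-\frac1{2(1-4k\delta)I_P}-2\delta\ \ge\ -\frac{1+44k\delta}{2I_P}.
\end{aligned}\tag{17}$$

Combining (15), (16) and (17) with $f(0)=0$, we obtain

$$\frac{f(x_{\rm out})-f_\star}{f(0)-f_\star}\ge1-(1-\nu)\frac{1+44k\delta}{1-20k\delta}\ge1-(1-\nu)\Big(1+\frac\nu2\Big)\ge\frac\nu2.$$

Finally, $P\le9R$, $B\le\min(K,\kappa)$ and $k\ge\kappa/700$. Hence $\nu/2\ge\varepsilon_R$ with $C=50400$. The dimension is $\mathcal O(N^2b^2\log b)$, which is polynomial in the stated parameters. The probability bound holds for every seed, so it holds for randomized methods. □
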